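# OUTER APPROXIMATION BEYOND PSEUDO-CONVEXITY: CURVATURE BOUNDS FOR SEMIALGEBRAIC MIXED-INTEGER PROGRAMS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of solving a mixed-integer nonlinear program exactly grows when pseudo-convexity is given up. The number of variables is fixed, the functions are semialgebraic of fixed description complexity, and the $p$ integer variables range over a box $Y$. Running times are stated up to a polynomial factor in the input length.

Without any convexity, the feasible assignments are the integer points of $O(|Y|^{(p-1)/(p+1)})$ disjoint simplices when the number of constraints is bounded, and this exponent is optimal. To each class of problems we attach an integer $\kappa\le p-1$, the largest rank of a paraboloid onto which its projected sublevel sets can collapse. We give an outer approximation algorithm with running time $|Y|^{\kappa/(\kappa+2)+\varepsilon}$. In particular, a sum of $r$ pseudo-convex functions can be minimized under any number of pseudo-convex constraints in time $|Y|^{1-1/r+\varepsilon}$.

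For outer approximations built from simplices, with affine substitutions and continuous variables allowed, the exponent $\kappa/(\kappa+2)$ is optimal if $\kappa\le4$ or the paraboloid is elliptic. This determines the exponent of every class with at most five integer variables.

**Keywords.** Flatness theorem; Mixed-integer nonlinear programming; Outer approximation; Pseudo-convexity; Semialgebraic set.

## 1. Introduction

A mixed-integer nonlinear program (MINLP) has the form

$$(\mathrm P)\begin{cases}\min\limits_{x,y}\ f(x,y)\\ \text{s.t. }\ g_i(x,y)\le0,\ i=1,\dots,m,\\ \qquad (x,y)\in X,\ y\in Y,\end{cases}$$

where $X\subseteq\mathbb R^n\times\mathbb R^p$ is a polytope and $Y$ is the set of integer points of a box in $\mathbb R^p$. For a threshold $t$, put

$$S_t:=\{y\in\mathbb R^p:\ \exists x\text{ with }(x,y)\in X,\ f(x,y)<t,\ g_i(x,y)\le0\ \forall i\}.\tag{1.1}$$

Proving that $t$ is a lower bound for (P) means proving that $S_t\cap Y=\emptyset$.

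For convex problems, the outer approximation (OA) method of Duran and Grossmann [9] and Fletcher and Leyffer [11] does this with linear cuts. Westerlund and Pörn [23] developed cutting planes for pseudo-convex functions. Wei, Chen and Yao [22] proposed an OA scheme for pseudo-convex constraints, whose master program has one block of cuts for each $y\in Y$. They asked for OA methods for broader non-convex classes.

Their paper suggests where to look. Pseudo-convexity is not preserved by addition, yet their feasibility subproblem minimizes a sum of constraint violations. Likewise, the function $x^3+x-5y$ in [22, Example 5.1] is a sum of two pseudo-convex functions and has non-convex sublevel sets. We therefore ask how much each further summand costs and, more generally, what determines the size of an outer approximation of a non-convex problem.

In fixed dimension, polynomial algorithms are known for linear problems [15], convex semialgebraic problems [14], planar cubic objectives [7], quadratic objectives ([2]; see also the account in [21]) and certain reverse convex sets [12]. A quartic objective in two integer variables is NP-hard [6, 18], and so is a sum of two pseudo-convex functions (Example 5.2). Approximation schemes are available for several hard classes [6, 19]. For exact solution, the baseline is to enumerate all but one integer variable, which takes $|Y|^{1-1/p}$ steps.

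We fix the dimensions and the description complexity of the functions, and write $L$ for the input length. Our results are as follows.

1. For a bounded number of constraints, $S_t\cap Y$ is the set of integer points of $O(|Y|^{(p-1)/(p+1)})$ disjoint simplices, and the exponent is optimal. For any number of constraints, one can solve (P) and count its feasible assignments in time $|Y|^{(p-1)/(p+1)}\mathrm{poly}(L)$ (Theorem 4.1 and Corollary 4.1).
2. A class of problems with *valley rank* $\kappa$ (Definition 3.1) is solved by an OA algorithm in time $|Y|^{\kappa/(\kappa+2)+\varepsilon}\mathrm{poly}(L)$ (Theorem 4.2).
3. The exponent is at most $1-1/r+\varepsilon$ for a sum of $r$ pseudo-convex functions under any number of pseudo-convex constraints. It is at most $q/(q+1)+\varepsilon$ for $C^2$ problems with boundedly many pseudo-convex constraints and an objective whose Hessian has at most $q$ negative eigenvalues (Theorem 4.3). Neither exponent depends on the dimension.
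4. For outer approximations built from simplices, $\kappa/(\kappa+2)$ is the exact exponent if $\kappa\le4$ or if there is a definite valley of rank $\kappa$ (Corollary 4.2). Here classes are closed under affine substitutions, and continuous variables are allowed.

The lower bounds concern the size of outer approximations. They are not running-time bounds for arbitrary algorithms.

The exponent $(p-1)/(p+1)$ is that of Andrews' theorem on convex lattice polytopes [1], of which Theorem 4.1 is a non-convex analogue. Elkies [10] covered curves by thin boxes and applied lattice reduction in each, with a heuristic time bound. The idea of measuring a set by sums of powers of volumes of covering boxes is due to Oberlin [20]. Branching on thin directions is Lenstra's method [15].

Section 2 collects tools. Section 3 introduces valleys and derives covering rules from them. Section 4 contains the reformulation, the algorithm and the lower bounds. Section 5 gives extremal examples, and Section 6 concludes.

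## 2. Preliminaries

A function is *quasi-convex* if its sublevel sets are convex. A differentiable $g$ is *pseudo-convex* if $\nabla g(a)^T(b-a)\ge0$ implies $g(b)\ge g(a)$. Pseudo-convex functions are quasi-convex. On an open convex set, a $C^1$ quasi-convex function without critical points is pseudo-convex.

A *family* is the collection of fibres of one semialgebraic set defined over $\mathbb Q$. A family of functions is a family of graphs; polynomials of bounded degree are the basic example. Algorithms receive a member through a rational parameter, while in statements about sizes the parameter may be real.

We freely use the following facts [4, 5, 8]. Sets defined from members of families by a fixed first-order formula form a family. Selections and $C^2$ cell decompositions can be made in families. A fixed first-order condition on rational data is decidable in polynomial time. A nonempty semialgebraic $S\subseteq\mathbb R^d$ satisfies $\dim\operatorname{bd}S<d$ and $\dim(\operatorname{cl}S\setminus S)<\dim S$.

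Implied constants and polynomials depend only on the families, dimensions and exponents involved.

**Lemma 2.1** ([24, Chapter 5]). *A member of a family that lies in a fixed bounded set and has dimension at most $s$ meets $O(\delta^{-s})$ cubes of a grid of mesh $\delta\le1$.*

**Lemma 2.2** (cylindrical decomposition, [4, Chapter 11]). *In fixed dimension, a Boolean combination of rational polynomial inequalities of bounded degree can be partitioned in polynomial time into cells that belong to one family. For each $j$, the projections of two cells to the first $j$ coordinates are equal or disjoint.*

**Lemma 2.3.** *Let bounded members $S_j\subseteq\mathbb R^d$ of a family converge in Hausdorff distance to a compact set $Z$.*

(i) *$Z$ is semialgebraic.*

(ii) *Suppose that $Z$ has an interior point and that $\varphi_j$ are maps on $S_j$ from one family. Then there is a rational cube $U$ such that, for infinitely many $j$, $U\subseteq\operatorname{int}S_j$ and $\varphi_j$ is $C^2$ near $U$.*

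*Proof.* For (i), see [16]. For (ii), let $E_j$ consist of $\operatorname{bd}S_j$ and the interior points of $S_j$ near which $\varphi_j$ is not $C^2$. This set meets $O(\delta^{1-d})$ closed grid cubes, whereas $Z$ contains $\Omega(\delta^{-d})$ of them. Fix a small rational $\delta$. For large $j$, all the latter cubes meet $S_j$, and one of them misses $E_j$. By connectedness it lies in $\operatorname{int}S_j$. Some cube serves for infinitely many $j$. □

The *lattice width* of a bounded convex set $K\subseteq\mathbb R^e$ is

$$w(K):=\inf_{a\in\mathbb Z^e\setminus\{0\}}\ \sup_{y,y'\in K}\langle a,y-y'\rangle .$$

By the flatness theorem [13], there is $\omega=\omega(p)$ such that, for $e\le p$, the inequality $w(K)\ge\omega$ forces $\operatorname{int}K$ to contain an integer point. For rational polytopes, an integer point (if one exists) and a direction of least width can be found in polynomial time [15].

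Given a constant $W\ge2p\omega$, call $K$ *wide* if $w(K)\ge W$ and *narrow* otherwise. The integer points of a narrow set lie on at most $W+1$ rational hyperplanes.

**Lemma 2.4.** *If $K\subseteq\mathbb R^e$ is wide, then $K\cap\mathbb Z^e\neq\emptyset$ and $2^{-e}\operatorname{vol}K\le|K\cap\mathbb Z^e|\le2^e\operatorname{vol}K$.*

*Proof.* Let $g$ be the centroid of $K$ and $K_0:=\operatorname{int}K-g$, so that $-K_0\subseteq eK_0$. By flatness, $\mathbb Z^e+K_0/(2e)=\mathbb R^e$. Hence $K_0/(2e)$ contains a fundamental domain $D$ of $\mathbb Z^e$. The disjoint sets $y+D$, $y\in K\cap\mathbb Z^e$, lie in $g+2K_0$. They cover $g+K_0/2$, because $K_0/2-D\subseteq K_0$. Now compare volumes. □

If a rational simplex in $\mathbb R^p$ has dimension $e$ and contains an integer point, we identify its affine hull, together with the integer points in it, with $(\mathbb R^e,\mathbb Z^e)$. Widths and volumes are measured there.

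## 3. Valleys and Covering Rules for Sublevel Sets

A *class* of problems is given by a family of tuples $(f,g_1,\dots,g_m)$ of functions on $\mathbb R^d$, with $m$ fixed. Its instances arise by substituting an affine map $A:\mathbb R^{n+p}\to\mathbb R^d$ and choosing $X$ and $Y$. Points outside the domain of a function count as infeasible.

Let $\mathcal F$ be the family of sets $\{f<t,\ g_i\le0\ \forall i\}$ or, more generally, any family of subsets of $\mathbb R^d$. A *shadow* of $\mathcal F$ is a set

$$S=\{y\in\mathbb R^p:\ \exists x\in\mathbb R^n,\ (x,y)\in X,\ A(x,y)\in F\},\qquad F\in\mathcal F .$$

Thus the sets (1.1) are shadows. Those for which the polytope $X$ has at most $\ell$ inequalities form a family $\mathcal S(n,p,\ell)$.

Shadows are preserved by affine images, preimages under injective affine maps, products with cubes, and intersections with boundedly many closed halfspaces. These operations increase $n$ and $\ell$ by bounded amounts. In a *sequence of shadows*, $n$ and $\ell$ are always fixed.

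**Definition 3.1.** A nondegenerate quadratic form $Q$ on $\mathbb R^k$, $k\ge1$, is a *valley of rank $k$* of $\mathcal F$ if its graph $\{(u,z):z=Q(u)\}$ is the Painlevé–Kuratowski limit of a sequence of shadows in $\mathbb R^{k+1}$. The *valley rank* $\kappa=\kappa_p(\mathcal F)$ is the largest $k\le p-1$ for which such a valley exists, or $0$ if there is none.

Intersecting with a box gives shadows that converge in Hausdorff distance to
$$\Gamma_Q:=\{(u,Q(u)):u\in[-1,1]^k\}.$$
The first proposition shows that any curvature in a limit of shadows produces a valley.

**Proposition 3.1.** *Let $Z\subseteq\mathbb R^e$ be a Hausdorff limit of shadows. Let $M$ be a smooth $s$-dimensional manifold that is open in $Z$, and let $\pi:\mathbb R^e\to\mathbb R^{s+1}$ be a linear surjection that immerses $M$. If the second fundamental form of this immersion has rank $k\ge1$ at some point, then its nondegenerate part $Q$ is a valley.*

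*Proof.* Choose affine coordinates $(u,v,z,v')\in\mathbb R^k\times\mathbb R^{s-k}\times\mathbb R\times\mathbb R^{e-s-1}$ centred at that point, with $\pi=(u,v,z)$. They can be chosen so that $Z$ is a graph over $(u,v)$ near $0$ and, for a small cube $N$ centred at $0$,
$$z=Q(u)+O(|u|^3+|v|^3)\quad\text{on }Z\cap2N.$$
For small $\lambda>0$, take a shadow $S$ of the sequence within distance $\lambda^3$ of $Z$, and put
$$S^\lambda:=\{(u/\lambda,z/\lambda^2):\ (u,v,z,v')\in S\cap N,\ |v|_\infty\le\lambda\}.$$
This is a shadow. In any bounded region, its points are within $O(\lambda)$ of the graph of $Q$. Conversely, given $u_0$, the point of $Z$ above $(\lambda u_0,0)$ has a point of $S$ within distance $\lambda^3$. That point yields a point of $S^\lambda$ tending to $(u_0,Q(u_0))$. Hence $S^\lambda$ converges to the graph of $Q$. □

**Proposition 3.2.** *Let $1\le e\le p$ and $\beta>\kappa/(\kappa+2)$. Let $Z\subseteq\mathbb R^e$ be a Hausdorff limit of shadows with $\operatorname{int}Z=\emptyset$. Then, for every $\eta>0$, $Z$ is covered by finitely many open rational simplices $U_i$ with $\sum_i(\operatorname{vol}U_i)^\beta<\eta$.*

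*Proof.* Call a set *null* if it has countable covers by parallelepipeds for which $\sum\operatorname{vol}^\beta$ is arbitrarily small. Countable unions of null sets are null. A parallelepiped lies in an open rational simplex of comparable volume, and $Z$ is compact. It therefore suffices to show that $Z$ is null.

By Lemma 2.3(i) and stratification, $Z$ is a finite union of closures of connected analytic semialgebraic manifolds $M$ that are open in $Z$. Fix one of them, of dimension $s<e$. We may assume $s\ge1$.

Choose a linear surjection $\pi:\mathbb R^e\to\mathbb R^{s+1}$ that is injective on one tangent space of $M$. By analyticity, it immerses a dense open semialgebraic subset $M'$. Since $Z$ is bounded, it suffices to show that $\pi(\operatorname{cl}M)$ is null in $\mathbb R^{s+1}$. Put
$$N_0:=\{(\pi\zeta,\nu):\ \zeta\in M',\ |\nu|=1,\ \nu\perp\pi T_\zeta M\},\qquad N:=\operatorname{cl}N_0 .$$
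The first projection of $N$ is $\pi(\operatorname{cl}M)$. By Proposition 3.1, the Gauss map of $\pi|_{M'}$ has rank at most $\kappa$ everywhere. So the second projection of $N_0$, and hence that of $N$, has dimension at most $\kappa$.

Take a Whitney stratification of $N$ compatible with $N_0$ [5, Section 9.7]. We claim that the form $\langle\nu,dy\rangle$ vanishes on every stratum. On a stratum in $N_0$, a semialgebraic selection of $\zeta$ is $C^1$ on a dense open subset. There $dy=\pi\,d\zeta\perp\nu$, and continuity gives the claim for that stratum. Every other stratum lies in the closure of one of these, so Whitney's condition (a) gives the claim for it.

Subdivide the strata into smooth manifolds on which $(y,\nu)\mapsto\nu$ has constant rank $k\le\kappa$. By the rank theorem, each is covered by countably many compact coordinate boxes, with coordinates $(a,b)$, $a\in\mathbb R^k$, in which $\nu=\nu(a)$ is an immersion.

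On such a box, $c:=\langle\nu,y\rangle$ satisfies $dc=\sum_i\langle\partial_i\nu,y\rangle\,da_i$. So $c$ depends only on $a$, and $G(a,y):=\langle\nu(a),y\rangle-c(a)$ satisfies
$$G(a,y)=0,\qquad\nabla_aG(a,y)=0\qquad\text{at }y=y(a,b).$$
If $|a-a_0|\le\delta$, Taylor's formula in the first argument gives
$$|G(a_0,y)|=O(\delta^2),\qquad|\partial_iG(a_0,y)|=O(\delta)\quad(i=1,\dots,k).$$
These are bounds on affine functions of $y$. Their gradients $\nu,\partial_1\nu,\dots,\partial_k\nu$ are linearly independent, uniformly on the box. Thus the first projection of the box is covered by $O(\delta^{-k})$ parallelepipeds of volume $O(\delta^{k+2})$, with constants depending on the box. Since $\beta(k+2)>k$, it is null. □

Let $\Delta\subseteq\mathbb R^e$ be the standard simplex. We use two kinds of *rules*.

- An *inner rule* is a rational $e$-simplex $D\subseteq\Delta$. A set $T\subseteq\Delta$ *fits* it if $D\subseteq T$.
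- An *outer rule* is a finite cover of $\Delta$ by closed rational simplices in $\Delta$, each marked *discarded* or *active*. The active simplices $C_i$ have dimension $e$ and satisfy
$$\sum_i(\operatorname{vol}C_i)^\beta\le\tfrac12(\operatorname{vol}\Delta)^\beta.\tag{3.1}$$
A set $T$ *fits* it if $T$ misses all discarded simplices.

**Proposition 3.3.** *Fix $n,\ell$, $1\le e\le p$ and $\beta>\kappa/(\kappa+2)$. There is a finite list of rules with the following property. For every $S\in\mathcal S(n,p,\ell)$ and every injective affine $B:\mathbb R^e\to\mathbb R^p$, the set $\Delta\cap B^{-1}(S)$ fits a rule of the list.*

*Proof.* Enumerate all rules, and suppose that some set $T_j$ of this form fits none of the first $j$. The empty set fits a rule, so a subsequence of the $T_j$ converges to a nonempty compact set $Z$.

If $Z$ has an interior point, Lemma 2.3(ii) gives an inner rule that infinitely many $T_j$ fit. This is a contradiction.

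Otherwise take the simplices $U_i$ of Proposition 3.2 that meet $\Delta$. Triangulate each $\Delta\cap\operatorname{cl}U_i$ into a number of simplices bounded in terms of $e$, and mark these active. For small $\eta$, (3.1) holds. The compact set $\Delta\setminus\bigcup_iU_i$ is a finite union of rational simplices, which we discard. They miss $Z$, so they miss $T_j$ for large $j$. This is again a contradiction. □

The next two propositions bound the ranks of valleys.

**Proposition 3.4.** *Suppose that each $F\in\mathcal F$ equals $\bigcup_{s\in\mathbb R^q}T_s$, where $T\subseteq\mathbb R^q\times\mathbb R^d$ belongs to a fixed family and has convex sections $T_s$. Then every valley has rank at most $2q$.*

*Proof.* Let $Q$ be a valley of rank $k$, and let shadows $S_j$ converge to $\Gamma_Q$. They inherit representations $S_j=\bigcup_sK_{j,s}$ of the same kind.

A segment in the graph of $Q$ has a direction on whose $u$-part $Q$ vanishes. Totally isotropic subspaces have dimension at most $h:=\lfloor k/2\rfloor$, so convex subsets of $\Gamma_Q$ have dimension at most $h$. Each therefore lies in $\Lambda([-1,1]^h)$ for an affine map $\Lambda$ whose coefficients are bounded by a constant.

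Fix $\delta>0$. By Blaschke's selection theorem, for large $j$ every nonempty $K_{j,s}$ lies within distance $\delta$ of such a set $\Lambda_s([-1,1]^h)$. Select $\Lambda_s$ semialgebraically, treating $\delta$ as a further parameter. The selected maps form a set of dimension at most $q$, which meets $O(\delta^{-q})$ grid cubes by Lemma 2.1.

Consequently $S_j$, and for large $j$ also $\Gamma_Q$, is covered by $O(\delta^{-q-h})$ balls of radius $O(\delta)$. The constants are independent of $\delta$. Hence $k\le q+h$, which gives $k\le2q$. □

**Proposition 3.5.** *Suppose that all functions of a class are $C^2$ on $\mathbb R^d$ and that the $g_i$ are quasi-convex. Suppose also that at every point $\nabla^2f$ has at most $q$ negative eigenvalues on $(\nabla f)^\perp$. Then every valley has rank at most $2q$.*

*Proof.* Let $Q$ be a valley of rank greater than $2q$. After replacing $z$ by $-z$ if necessary, $Q$ is negative definite on a subspace $N$ of dimension $q+1$. Let shadows $S_j\to\Gamma_Q$, and let $R_j$ be the set of points $\zeta=(x,u,z)$ whose projection defines $S_j$.

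We modify $R_j$ twice, moving its projection by at most $1/j$ each time. First, replace $f<t$ by $f\le t'$ with $t'$ slightly below $t$, so that $R_j$ is compact. Second, raise all right-hand sides slightly and generically. By the semialgebraic Sard theorem, we now have $R_j=\{\zeta:c_i(\zeta)\le b_i\ \forall i\}$ with linearly independent active gradients at every point. These sets belong to one family.

Select semialgebraically a point $\zeta_j(u)\in R_j$ with given $u$ and least $z$, and call this least value $\varphi_j(u)$. Apply Lemma 2.3(ii) to $\zeta_j$ together with the indicator vector of its active set. Along a subsequence, $\zeta_j$ is then $C^2$ with constant active set on a fixed cube $U$. Moreover, $\varphi_j\to Q$ uniformly on $U$.

Let $u_0$ be the centre of $U$. On a small ball in $N$, the functions
$$v\mapsto\varphi_j(u_0+v)-\nabla Q(u_0)^Tv-\tfrac12Q(v)$$
converge uniformly to $Q(u_0)+\frac12Q(v)$. For large $j$ they have an interior maximum. So $\nabla^2\varphi_j(\bar u)$ is negative definite on $N$ at some $\bar u\in\operatorname{int}U$.

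The point $\bar\zeta=\zeta_j(\bar u)$ minimizes $z-\varphi_j(u)$ on $R_j$. Hence there are multipliers $\lambda_i\ge0$, supported on the active set, such that $\bar\zeta$ is a critical point of $\mathcal L=z-\varphi_j(u)+\sum_i\lambda_ic_i$. The function $\mathcal L\circ\zeta_j$ is constant on $U$. Differentiating twice and writing $\xi=D\zeta_j(\bar u)v$, we obtain
$$\sum_i\lambda_i\nabla^2c_i(\bar\zeta)[\xi,\xi]=\nabla^2\varphi_j(\bar u)[v,v]<0\qquad(v\in N\setminus\{0\}).$$
Each $\xi$ is orthogonal to all active gradients. The Hessian of a quasi-convex function is nonnegative on vectors orthogonal to its gradient, so only the term coming from $f$ can be negative. Thus $\nabla^2f$ is negative definite on a $(q+1)$-dimensional subspace of $(\nabla f)^\perp$, a contradiction. □

## 4. Non-Convex MINLP and the Outer Approximation Algorithm

Let $v(y)\in[-\infty,\infty]$ be the infimum of (P) with $y$ fixed. To *solve* (P) means to find a minimizer of $v$ on $Y$. The remaining continuous problem is solvable in polynomial time in fixed dimension [4].

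**Lemma 4.1.** *Let $f$ and the $g_i$ belong to a fixed family, with $m$ and $X$ arbitrary. Then (P) is solved by $\mathrm{poly}(L)$ calls that find a point of $S_t\cap Y$ or report that there is none. The thresholds $t$ are rational of length $\mathrm{poly}(L)$.*

*Proof.* Apply Lemma 2.2 to the set of triples $(y,t,x)$ in (1.1). For $y\in Y$, a finite value $v(y)$ is the infimum of $t$ over the $y$-section of one cell. It is therefore a root of a nonzero integer polynomial of bounded degree with coefficients of length $\mathrm{poly}(L)$. By root separation, there is $L'=\mathrm{poly}(L)$ such that finite values have modulus below $2^{L'}$ and distinct ones differ by more than $2^{-L'}$. Bisection on $t$ finds a minimizer. □

### 4.1. Reformulation of the non-convex MINLP problem

The first theorem replaces arbitrary semialgebraic constraints on $y$ by a disjunction of linear systems.

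**Theorem 4.1.** *Let $S$ belong to a fixed family of subsets of $\mathbb R^p$. Then $S\cap Y$ is the set of integer points of*
$$O\big(|Y|^{(p-1)/(p+1)}\big)$$
*pairwise disjoint rational simplices contained in $S$. For rational data, they can be computed in time $|Y|^{(p-1)/(p+1)}\mathrm{poly}(L)$.*

*Proof.* Put $\alpha_0=0$ and $\alpha_e=(e-1)/(e+1)$ for $e\ge1$. We prove the following claim by induction on $e$.

*If $C$ is a relatively open rational $e$-simplex, then the integer points of $S\cap C$ are those of $O(1+|C\cap\mathbb Z^p|^{\alpha_e})$ disjoint relatively open rational simplices contained in $S\cap C$.*

The theorem follows by triangulating $\operatorname{conv}Y$. Shrinking the resulting simplices slightly makes them closed without losing integer points.

For $e\le1$, the set $S\cap C$ consists of $O(1)$ points and intervals, and the claim is clear. Let $e\ge2$ and $\gamma:=\alpha_{e-1}=(e-2)/e$. We may assume that $C$ contains an integer point. If $C$ is narrow, we triangulate its $O(1)$ lattice sections and use induction.

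Suppose then that $C$ is wide. Choose rational affine coordinates in which $C$ is the open standard simplex in $I_0=[0,1)^e$. Let $\mu$ be Lebesgue measure in these coordinates, so that $\operatorname{vol}=V\mu$ for some $V$. By Lemma 2.4, $V$ is comparable to $|C\cap\mathbb Z^p|$.

*Step 1: plates.* Split the smooth part of $\operatorname{bd}(S\cap C)$ according to the largest coordinate of its normal, and decompose it into cells. This writes the boundary as a union of $O(1)$ sets $\Gamma$. Each either has dimension at most $e-2$, or is the graph of a $C^1$ function $\varphi$ on an open subset $D$ of a coordinate hyperplane, with $|\partial_i\varphi|\le1$.

For each $\Gamma$ and each half-open dyadic cube $I\subseteq I_0$ of side $\delta$, we define a *plate* $\Pi(I)$. Put $\Pi(I_0)=I_0$. For the other cubes there are three cases.

(a) If $I\cap\Gamma=\emptyset$, put $\Pi(I)=\emptyset$.

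(b) Suppose that $\Gamma$ is a graph meeting $I$ and that the closed projection $I'$ of $I$ lies in $D$. Let $\tau(I')$ be the least integer power of two that is at least $\delta+\sum_i\operatorname{osc}_{I'}\partial_i\varphi$. Rounding the tangent plane at the centre of $I'$ gives a rational affine function $l$ with $|\varphi-l|\le\delta\tau(I')$ on $I'$. Put
$$\Pi(I)=\{(u,z)\in I:\ |z-l(u)|\le3\delta\tau(I')\}.$$

(c) Otherwise put $\Pi(I)=I$.

Clearly $\Gamma\cap I\subseteq\Pi(I)$. Also $\Pi(J)\subseteq\Pi(I)$ for every child $J$ of $I$. This needs checking only when both cubes are in case (b). Then $\tau(J')\le\tau(I')$, so points of $\Pi(J)$ satisfy $|z-\varphi(u)|\le2\delta\tau(I')$, and the inclusion follows.

*Step 2: measure of the plates.* We show that
$$\text{at side }\delta\text{ there are }O(\delta^{1-e})\text{ nonempty plates, of total measure }O(\delta^2).\tag{4.1}$$
The count follows from Lemma 2.1.

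In case (c), the cube is within $O(\delta)$ of a set of dimension at most $e-2$, namely $\Gamma$ or $\operatorname{cl}\Gamma\setminus\Gamma$. For a graph, this is seen by following a segment in $I'$ until it leaves $D$ and using $|\partial_i\varphi|\le1$. So there are $O(\delta^{2-e})$ such cubes, of total measure $O(\delta^2)$.

In case (b), $\mu(\Pi(I))\le6\delta^e\tau(I')$, and only $O(1)$ cubes above each $I'$ meet $\Gamma$. Moreover,
$$\sum_{I'}\operatorname{osc}_{I'}\partial_i\varphi=\int_{-1}^1\#\{I':\min_{I'}\partial_i\varphi<c<\max_{I'}\partial_i\varphi\}\,dc=O(\delta^{2-e}).$$
Indeed, each cube counted meets the boundary of $\{u\in D:\partial_i\varphi>c\}$, which has dimension at most $e-2$. Hence $\sum_{I'}\tau(I')=O(\delta^{2-e})$, and (4.1) follows.

*Step 3: the partition.* Let $U(I)$ be the union of the wide plates of $I$. Then $U(I_0)=I_0$, and $U(J)\subseteq U(I)$ for children $J$. A wide plate has $V\mu(\Pi)\ge2^{-e}$ by Lemma 2.4, so by (4.1) there are none once $V\delta^2$ is small. Therefore $I_0$ is the disjoint union of the finitely many sets
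$$R(J):=(U(I)\cap J)\setminus U(J),\qquad J\text{ a child of }I,\quad U(I)\ne\emptyset.$$
The facet hyperplanes of $C$, of $J$, and of the plates of $I$ and $J$ cut $R(J)\cap C$ into $O(1)$ relatively open polytopes.

If such a polytope misses all plates of $J$, it misses $\operatorname{bd}(S\cap C)$. It then lies in $S$ or is disjoint from $S$. In the first case we triangulate it and keep the pieces.

Every other polytope lies in a narrow plate of $J$. We triangulate its sections with the $O(1)$ lattice hyperplanes of that plate and use induction. Since $R(J)\subseteq U(I)$, Lemma 2.4 shows that $R(J)$ contributes $O(\sum_\Pi(V\mu(\Pi))^\gamma)$ simplices, where $\Pi$ runs over the wide plates of $I$.

*Step 4: counting.* Sum over all wide plates at side $\delta$. Hölder's inequality and (4.1) give the first bound below. The inequality $V\mu(\Pi)\ge2^{-e}$ gives the second:
$$\sum_\Pi(V\mu(\Pi))^\gamma=O\big(\min\{V^\gamma\delta^{-2/e},\ V\delta^2\}\big).$$
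Both expressions equal $V^{\alpha_e}$ at $\delta=V^{-1/(e+1)}$. Summing over dyadic $\delta$ gives two geometric series, with total $O(V^{\alpha_e})$. This proves the claim.

The construction visits only the cubes with $U(I)\ne\emptyset$ and their children, and the same sum bounds their number. At each cube it needs fixed first-order tests, bisection to compute $\tau$ and $l$, and linear integer programming in fixed dimension. The dimension drops at most $p$ times, so all numbers have length $\mathrm{poly}(L)$. □

**Corollary 4.1.** *Fix $n$, $p$ and a family containing $f$ and the $g_i$. For arbitrary $m$ and $X$, one can solve (P) and count its feasible assignments in time $|Y|^{(p-1)/(p+1)}\mathrm{poly}(L)$.*

*Proof.* By Lemma 2.2, the sets $S_t$ and the projected feasible set are disjoint unions of $\mathrm{poly}(L)$ members of one family. Apply Theorem 4.1 to each member. Then use Lemma 4.1 and Barvinok's polynomial-time counting algorithm for polytopes in fixed dimension [3]. □

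### 4.2. An outer approximation algorithm

Optimization can be much cheaper than describing all feasible assignments. Suppose that $S\cap Y=\emptyset$. A *certificate* for $S$ is a finite set of closed simplices in $\operatorname{conv}Y$, of any dimensions, that miss $S$ and cover $Y$. Let $\sigma(S,Y)$ be the least size of a certificate.

Removing these simplices leaves an outer approximation of $S$ without a point of $Y$. A linear cut in $y$ removes $O(1)$ simplices from the box, so certificates extend the usual master programs in the integer variables.

Fix the lists of Proposition 3.3 for $e=1,\dots,p$. Choose $\rho>0$ such that every inner simplex in them contains a translate of $\rho\Delta$, and take $W\ge\max\{2p\omega,\omega/\rho\}$.

**Algorithm 1** (Outer approximation for a shadow $S$)

1. Let $\mathcal A$ be a triangulation of $\operatorname{conv}Y$, and set $\mathcal D:=\emptyset$.
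2. If $\mathcal A=\emptyset$, return $\mathcal D$. Otherwise remove a simplex $C$ from $\mathcal A$. Carry out the first applicable step among 3–6, and then repeat step 2.
3. If $C$ has no integer point, do nothing.
4. If $C$ is a point, return it when it lies in $S$, and otherwise add it to $\mathcal D$.
5. If $C$ is narrow, intersect it with the lattice hyperplanes of a direction of least width. Triangulate the sections and add the pieces to $\mathcal A$.
6. Let $B$ map $\Delta$ affinely onto $C$, and find a rule that $\Delta\cap B^{-1}(S)$ fits. For an inner rule $D$, return an integer point of $B(D)$. For an outer rule, add the images of the discarded simplices to $\mathcal D$ and those of the active simplices to $\mathcal A$.

**Theorem 4.2.** *Fix $\mathcal F,n,p,\ell$ and $\beta>\kappa/(\kappa+2)$. For $S\in\mathcal S(n,p,\ell)$, Algorithm 1 generates $O(|Y|^\beta)$ simplices and returns either a point of $S\cap Y$ or a certificate. For rational data it takes time $|Y|^\beta\mathrm{poly}(L)$. Consequently, the problems of a class with valley rank $\kappa$ are solvable in time $|Y|^\beta\mathrm{poly}(L)$ for arbitrary rational polytopes $X$.*

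*Proof.* For an inner rule, $B(D)\subseteq S$ has width at least $\rho W\ge\omega$. So the integer point required in step 6 exists. Until a point is returned, the simplices of $\mathcal A\cup\mathcal D$ cover $Y$, and those of $\mathcal D$ miss $S$. The output is therefore correct.

We show by induction on $e$ that an $e$-simplex $C$ generates $O(1+|C\cap\mathbb Z^p|^\beta)$ simplices. This is clear in steps 3 and 4. In step 5 it follows by induction, because $C$ has $O(1)$ children, all of lower dimension and contained in $C$.

Let $C$ be wide, and let $C'$ be $C$ or a wide $e$-dimensional descendant of $C$. Then $C'$ has $O(1)$ children. By the cases already treated and Lemma 2.4, those children that are discarded or not wide account for
$$O(|C'\cap\mathbb Z^p|^\beta)=O\big((\operatorname{vol}C')^\beta\big)$$
simplices. By (3.1), the sum of $(\operatorname{vol}C')^\beta$ over the simplices $C'$ at depth $j$ is at most $2^{-j}(\operatorname{vol}C)^\beta$. The total is thus $O((\operatorname{vol}C)^\beta)=O(|C\cap\mathbb Z^p|^\beta)$. Since $\operatorname{vol}C'\ge2^{-e}$, the depth is $O(\log(2|Y|))$.

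Step 6 multiplies a common denominator of the vertices by a constant. Step 5 increases lengths polynomially and occurs at most $p$ times along a branch. Fitting a given rule is a fixed first-order condition. So each step takes time $\mathrm{poly}(L)$.

For the last assertion, triangulate $X$. Then $S_t$ is a union of $\mathrm{poly}(L)$ shadows with bounded $\ell$, and Lemma 4.1 applies. □

**Theorem 4.3.** *Fix $n$, $p$, a family $\mathcal G$ of functions, and $\varepsilon>0$.*

(a) *Fix $r\ge1$. Suppose that $f=f_1+\dots+f_r$, where all $f_j$ and $g_i$ belong to $\mathcal G$ and are quasi-convex on $X$. Then (P) is solvable in time*
$$|Y|^{1-1/r+\varepsilon}\,\mathrm{poly}(L),$$
*with $m$ part of the input.*

(b) *Fix $m$ and $q$. If $f,g_1,\dots,g_m\in\mathcal G$ satisfy the assumptions of Proposition 3.5, then (P) is solvable in time $|Y|^{q/(q+1)+\varepsilon}\,\mathrm{poly}(L)$.*

*If $m$ and the number of inequalities of $X$ are bounded and $S_t\cap Y=\emptyset$, then $\sigma(S_t,Y)$ is at most a constant times the same power of $|Y|$.*

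*Proof.* (a) Let $T$ be the set of $(s,x,y)\in\mathbb R^{r-1}\times X$ such that
$$g_i(x,y)\le0\ \ \forall i,\qquad f_j(x,y)\le s_j\ \ (j<r),\qquad f_r(x,y)<t-\sum_{j<r}s_j .$$
Its sections $T_s$ are convex, and its projection to $y$ is $S_t$. Partition $T$ into cells $T^1,T^2,\dots$ by Lemma 2.2, and put $F^i:=\bigcup_s\operatorname{conv}(T^i_s)$. Since $T^i_s\subseteq\operatorname{conv}(T^i_s)\subseteq T_s$, the projections of the $F^i$ have union $S_t$.

By Carathéodory's theorem, the $F^i$ belong to one family that satisfies Proposition 3.4 with $q=r-1$. For this family, $\kappa/(\kappa+2)\le1-1/r$. Apply Theorem 4.2 to each projection, and then Lemma 4.1. With boundedly many constraints, $T$ itself belongs to a family and no partition is needed. This gives the bound on $\sigma$.

(b) The assumptions are first-order conditions, so they define a class. Apply Proposition 3.5 and Theorem 4.2. □

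**Remark 4.1.** No constraint qualification is assumed, and no result of [22] is used. The gradient cuts at infeasible assignments in [22] need not be valid for pseudo-convex functions. For $g(y)=1-e^{-y}$ and $Y=\{0,1\}$, the cut at $y=1$ also removes the feasible point $y=0$.

**Remark 4.2.** For rational $\beta$, the lists of rules can be computed, since the sufficiency of a list is a first-order sentence. We have no useful bound on their length. For $\kappa=0$, Theorem 4.2 gives $|Y|^\varepsilon$, which is weaker than the polynomial bounds for the special classes in [2, 14, 15].

### 4.3. Lower bounds

An integral quadratic form is *anisotropic* if it vanishes at no nonzero integer vector.

**Theorem 4.4.** *Let $Q$ be a valley of $\mathcal F$. Let $Q_0$ be an anisotropic integral form in $k$ variables, $1\le k\le p-1$, such that $Q\circ E=\pm Q_0$ for an injective real linear map $E$. Then there are $n,\ell$ and $c>0$ such that, for arbitrarily large boxes $Y$, some $S\in\mathcal S(n,p,\ell)$ satisfies*
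$$S\cap Y=\emptyset,\qquad\sigma(S,Y)\ge c\,|Y|^{k/(k+2)}.$$
*If $Q_0$ is positive definite, this holds even when certificates may consist of arbitrary convex sets.*

*Proof.* Let shadows $S_j$ converge to $\Gamma_Q$. By selection and Lemma 2.3(ii), we may assume that each contains the graph of a continuous function on a fixed cube with centre $u_0$.

Fix an integer $M\ge1$, and choose $\lambda>0$ so small that $u_0+\lambda E[0,M]^k$ lies in that cube. Pull $S_j$ back by
$$(u,z)\mapsto\big(u_0+\lambda Eu,\ Q(u_0)+\lambda\nabla Q(u_0)^TEu\pm\lambda^2z\big),$$
and restrict to $u\in[0,M]^k$. On the resulting sets, $h(u,z):=z-Q_0(u)$ tends to $0$ uniformly. Translating in $z$, we obtain for each $\eta\in(0,\frac1{12})$ a shadow
$$S^\eta\subseteq\{(u,z):\ u\in[0,M]^k,\ \eta\le h(u,z)\le3\eta\}$$
that contains the graph of a continuous function on $[0,M]^k$. The numbers $n$ and $\ell$ do not depend on $M$ or $\eta$.

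Take an integer $H\ge\max_{[0,1]^k}|Q_0|$, and put
$$S=S^\eta\times[0,1]^{p-k-1},\qquad Y=\{0,\dots,M\}^k\times\{-HM^2,\dots,HM^2\}\times\{0,1\}^{p-k-1}.$$
Then $|Y|=\Theta(M^{k+2})$. Also $S\cap Y=\emptyset$, because $h$ is integral on integer points.

Project a certificate to $\mathbb R^{k+1}$. Its members become convex sets $D$ that miss $S^\eta$ and cover the $(M+1)^k$ points $a_u=(u,Q_0(u))$, $u\in\{0,\dots,M\}^k$. If $D$ contains some $a_u$, then by connectedness it lies below the continuous graph, so $h\le3\eta$ on $D$. We have
$$h\Big(\frac{a_u+a_{u'}}2\Big)=\frac14Q_0(u-u').$$
If $Q_0$ is positive definite, this exceeds $3\eta$ for $u\ne u'$. So $D$ contains at most one $a_u$, which proves the last assertion.

In general, $D$ has at most $p+1$ vertices. We claim that for small $\eta$ it contains at most $2^{p+1}$ of the points $a_u$. Otherwise, let $\eta\to0$ and pass to a limit of the vertices. This gives a polytope with at most $p+1$ vertices on which $h\le0$ and which contains more than $2^{p+1}$ points $a_u$.

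Two of these points, $a_u$ and $a_{u'}$, lie in the relative interior of the same face. On the line through them, the quadratic $h$ has two local maxima and is therefore constant. Thus $Q_0(u-u')=0$, contrary to anisotropy. Every certificate consequently has at least $M^k/2^{p+1}$ members. □

Define the *exponent* of $\mathcal F$ with $p$ integer variables as follows. It is the infimum of all $\beta\ge0$ such that, for every $n$ and $\ell$, we have $\sigma(S,Y)=O(|Y|^\beta)$ for all boxes $Y$ and all $S\in\mathcal S(n,p,\ell)$ disjoint from $Y$.

**Corollary 4.2.** *The exponent lies between $k/(k+2)$ and $\kappa/(\kappa+2)$, where $k=\max\{\min(\kappa,4),\lceil\kappa/2\rceil\}$. It equals $\kappa/(\kappa+2)$ if $\kappa\le4$ or if there is a definite valley of rank $\kappa$. In particular, for $p\le5$ the exponent of every class is one of*
$$0,\quad\tfrac13,\quad\tfrac12,\quad\tfrac35,\quad\tfrac23 .$$

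*Proof.* The upper bound is Theorem 4.2. A nondegenerate form of rank $\kappa$ is definite on a subspace of dimension $\lceil\kappa/2\rceil$, and nondegenerate on one of dimension $\min(\kappa,4)$. Up to sign, every nondegenerate real form in at most four variables is equivalent to a coordinate restriction of one of
$$u_1^2+u_2^2+u_3^2+u_4^2,\qquad u_1^2+u_2^2+u_3^2-7u_4^2,\qquad u_1^2+u_2^2-3u_3^2-3u_4^2 .$$
These forms are anisotropic; for the last two, use descent modulo $8$ and modulo $3$. Sums of squares are anisotropic in any number of variables. Now apply Theorem 4.4. □

## 5. Examples

**Example 5.1** (no convexity). Let $p=k+1\ge2$, $S=\{(u,z):z\le|u|^2\}$ and $Y=\{0,\dots,M\}^k\times\{0,\dots,kM^2\}$. We use the midpoint argument of [17]. The midpoint of two distinct points $(u,|u|^2)\in Y$ with $u\in2\mathbb Z^k$ is a point of $Y$ outside $S$. Any collection of convex sets whose integer points are exactly $S\cap Y$ thus has at least $(M/2)^k=\Omega(|Y|^{(p-1)/(p+1)})$ members. So Theorem 4.1 is optimal up to a constant.

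The objective $(z-|u|^2)^2$ has the definite valley $|u|^2$. Hence quartic objectives have exponent exactly $(p-1)/(p+1)$. In particular, all five values in Corollary 4.2 occur as $p$ ranges over $1,\dots,5$.

**Example 5.2** (sums of pseudo-convex functions). For $(a,b,z)\in(-2,2)^3$, consider
$$\psi(s)=s-b-\tfrac1{100}(z-sa)^2 .$$
On $[-3,3]$ we have $\psi'\ge0.68$ and $\psi(-3)<0<\psi(3)$. Let $\phi(a,b,z)$ be the unique root in that interval. This function is smooth and semialgebraic, and $\partial\phi/\partial b>0$. For $|s|\le3$, its sublevel set
$$\{\phi\le s\}=\{b+\tfrac1{100}(z-sa)^2\le s\}$$
is convex. So $\phi$ is pseudo-convex. Moreover, $\phi-b\ge0$, with equality exactly when $z=ab$.

For $r\ge2$, the function
$$f=\sum_{i=1}^{r-1}\phi(a_i,b_i,z_i)-\sum_{i=1}^{r-1}b_i\qquad\text{on }[-1,1]^{3(r-1)}$$
is a sum of $r$ pseudo-convex functions, one of which is linear. Consider the images of $\{f<t\}$ under $(a,b,z)\mapsto(a,b,\sum_iz_i)$. As $t\downarrow0$, they converge to $\Gamma_Q$ with $Q=\sum_ia_ib_i$. By Proposition 3.1, $Q$ is a valley of rank $2r-2$.

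For certificates, the exponent in Theorem 4.3(a) is therefore optimal for $r=2$, $p\ge3$, and for $r=3$, $p\ge5$. For all $r$ and $p\ge r$, Theorem 4.4 gives the lower bound $1-2/(r+1)$.

For $r=2$, substitute $a=b=y_1/N$ and $z=(c_0+c_1y_2)/N^2$. The minimum of $f$ is then $0$ exactly when $y_1^2\equiv c_0\pmod{c_1}$ has a solution with $|y_1|\le N$. Deciding this is NP-hard [18].

**Example 5.3** (few negative eigenvalues). Let $f=G^2$ with $G=z-\sum_{i\le q}a_ib_i$. The Hessian $2\nabla G\nabla G^T+2G\nabla^2G$ has at most $q$ negative eigenvalues, and $\sum_ia_ib_i$ is a valley of rank $2q$. So Proposition 3.5 is sharp. For certificates, the exponent in Theorem 4.3(b) is optimal for $q=1,2$ and $p\ge2q+1$.

## 6. Conclusions

For semialgebraic MINLP in fixed dimension, the size of an outer approximation is controlled by the curvature of the sets onto which sublevel sets can collapse. Sums of $r$ pseudo-convex functions have at most $2r-2$ such curved directions. This gives an exact algorithm whose exponent in $|Y|$ is independent of the dimension.

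We have not determined the exact exponent when $\kappa\ge5$ and all valleys of rank $\kappa$ are indefinite. The construction in Theorem 4.4 stops there because every indefinite integral form in five or more variables has a nonzero integer root. In particular, for $r\ge4$ and large $p$, the optimal exponent for sums of $r$ pseudo-convex functions remains open between $\max\{2/3,\,1-2/(r+1)\}$ and $1-1/r$.

## References

[1] G.E. Andrews, A lower bound for the volume of strictly convex bodies with many boundary lattice points, Trans. Amer. Math. Soc. 106 (1963), 270-279.

[2] C. Ari, R. Hildebrand, Bounded integer quadratic programming via symmetric displacement covers, arXiv:2609.17889, 2026.

[3] A.I. Barvinok, A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed, Math. Oper. Res. 19 (1994), 769-779.

[4] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

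[5] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

[6] J.A. De Loera, R. Hemmecke, M. Köppe, R. Weismantel, Integer polynomial optimization in fixed dimension, Math. Oper. Res. 31 (2006), 147-153.

[7] A. Del Pia, R. Hildebrand, R. Weismantel, K. Zemmer, Minimizing cubic and homogeneous polynomials over integers in the plane, Math. Oper. Res. 41 (2016), 511-530.

[8] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[9] M. Duran, I.E. Grossmann, An outer-approximation algorithm for a class of mixed-integer nonlinear programs, Math. Program. 36 (1986), 307-339.

[10] N.D. Elkies, Rational points near curves and small nonzero $|x^3-y^2|$ via lattice reduction, in: Algorithmic Number Theory, Lecture Notes in Comput. Sci. 1838, pp. 33-63, Springer, 2000.

[11] R. Fletcher, S. Leyffer, Solving mixed integer nonlinear programs by outer approximation, Math. Program. 66 (1994), 327-349.

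[12] R. Hildebrand, A. Göß, Complexity of integer programming in reverse convex sets via boundary hyperplane cover, arXiv:2409.05308.

[13] R. Kannan, L. Lovász, Covering minima and lattice-point-free convex bodies, Ann. of Math. 128 (1988), 577-602.

[14] L. Khachiyan, L. Porkolab, Integer optimization on convex semialgebraic sets, Discrete Comput. Geom. 23 (2000), 207-224.

[15] H.W. Lenstra, Jr., Integer programming with a fixed number of variables, Math. Oper. Res. 8 (1983), 538-548.

[16] J.-M. Lion, P. Speissegger, A geometric proof of the definability of Hausdorff limits, Selecta Math. 10 (2004), 377-390.

[17] M. Lubin, J.P. Vielma, I. Zadik, Mixed-integer convex representability, Math. Oper. Res. 47 (2022), 720-749.

[18] K.L. Manders, L. Adleman, NP-complete decision problems for binary quadratics, J. Comput. System Sci. 16 (1978), 168-184.

[19] S. Mittal, A.S. Schulz, An FPTAS for optimizing a class of low-rank functions over a polytope, Math. Program. 141 (2013), 103-120.

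[20] D.M. Oberlin, Affine dimension: measuring the vestiges of curvature, Michigan Math. J. 51 (2003), 13-26.

[21] L. Wei, Cubic optimization over three nonnegative integers is NP-hard, arXiv:2611.07269, 2026.

[22] Z. Wei, L. Chen, J.-C. Yao, Outer approximation for pseudo-convex mixed-integer nonlinear program problems, J. Nonlinear Var. Anal. 8 (2024), 181-197.

[23] T. Westerlund, R. Pörn, Solving pseudo-convex mixed integer optimization problems by cutting plane techniques, Optim. Eng. 3 (2002), 253-280.

[24] Y. Yomdin, G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Math. 1834, Springer, 2004.
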